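# Anomaly Detection in Extreme Regions without Clean Data: Self-Calibration and the Logistic Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors built on multivariate extreme value theory begin by standardizing each feature through its ranks. When the training sample contains anomalies, this step can fail in the very region of interest, because a vanishing fraction of outliers can occupy all the top ranks. This paper shows that the correct standardization can be recovered from the dependence structure, with no labels, no clean sample and no assumption on the margins beyond continuity. The anomalies may be adversarial, provided that they form a vanishing fraction of the sample and avoid a given cone of directions, however narrow. On that cone, the exponent measure must have a positive continuous density without one explicit type of symmetry. The proposed estimator is then as accurate as the ranks of a clean sample, up to a logarithmic factor and an additive term that does not grow along the tail. For Lipschitz homogeneous scores comparable to the norm, it nearly reproduces the alarms of an oracle who knows the margins, and it estimates its own number of false alarms, as long as this number is much larger than $\log n$. Among exponent measures given by a positive analytic density, the absence of symmetry is also necessary: otherwise one data set can be explained by two disjoint sets of anomalies. In dimension two, the exceptional measures in this class are exactly those of the logistic model.

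## 1 Introduction

In the monitoring of aircraft, networks or transactions, large measurements are routine, and the difficulty is to decide which of them deserve an alarm. Thomas, Clémençon, Gramfort and Sabourin [16] proposed to decide on the basis of *direction*. Each feature is brought to a Pareto scale through its ranks, and the $k$ largest observations along each axis are projected on a sphere. An extreme is suspicious when it falls outside a minimum volume set (MV-set) of the resulting angular measure. Thanks to the ranks, the procedure is indifferent to units and to the shape of the margins.

The method is meant to be unsupervised. However, its analysis involves no contamination, and its experiments are trained on instances labelled as normal. In each of the five benchmark data sets of [16], the anomalies outnumber the value $k=\sqrt n$ used there. Now if $m$ anomalies exceed all $n$ normal values of some feature, the ranks place every normal observation below a Pareto level of about $n/m$ for this feature, whatever its true level. The directions of the largest normal observations are then wrong, and increasing $k$ does not repair them. Removing the anomalies beforehand would require these same directions.

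Our aim is to determine when this circle can be broken without a model for the margins. We use the homogeneity of the exponent measure: on the correct scale, a cone of normal directions looks the same at every radius. We therefore choose the marginal transformations under which the data in one such cone look homogeneous.

Suppose that the cone contains no anomalies, that the exponent measure has a positive continuous density there satisfying a *rigidity* condition, and that $m+\log n\ll k\ll n$. Theorem 1 shows that every Pareto level $V\ll n/\log n$ is then recovered with a relative error of order at most

$$\sqrt{\frac{V\log n}{n}}+\frac mk+\text{bias}.$$

Up to the logarithm, the first term is the error of ranks in a clean sample. The second replaces the error $mV/n$ that contaminated ranks can suffer. Theorem 2 is a converse for exponent measures given by a positive analytic density. If rigidity fails, there are data from which no procedure can tell which of two disjoint groups is abnormal. For $d=2$ this happens precisely for the logistic model, which is the toy example of [16].

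The guarantees for rank-based learning in extreme regions obtained in [6, 11] and surveyed in [7] assume an uncontaminated sample. Robust estimators of tail dependence, such as [10], target the dependence function rather than the standardized position of each extreme. Outliers in a univariate tail are identified in [3], under a Pareto-type model and when they occupy the top order statistics. Outside extreme value theory, false discoveries can be controlled with a clean reference sample [1, 4]. The closest question to ours is that of Roquain and Verzelen [15], who determine when an oracle can be mimicked without such a sample, for a null distribution known up to location or scale. Here the margins are arbitrary and the dependence structure is nonparametric.

Three ideas are borrowed. Learning the null from a region assumed free of signal goes back to Efron [8]. Our stability proof follows the pattern of observability arguments in moving horizon estimation [13]. The symmetry of the logistic model is an instance of the $\ell_1$-norm symmetry of Archimedean copulas [12].

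Section 2 sets out the framework and the contamination model. Section 3 presents the algorithm, its guarantee, a polynomial-time variant and the application to anomaly detection. Section 4 contains the converse. All proofs are in the Supplementary Material that follows the references.

## 2 Background and Preliminaries

Throughout, $d\ge2$, vectors are written in bold, and $\|\cdot\|$ is the sup norm. A *box* is a product of intervals. For $Q\subset\mathbb R^d$ and $s\in\mathbb R$, we write $Q+s$ for the translate of $Q$ by $(s,\dots,s)$.

### 2.1 Multivariate Extremes and Angular MV-sets

Let $\boldsymbol X$ have distribution $P$ on $\mathbb R^d$, with continuous marginal distribution functions $F_j$. The standardization is

$$V_j(x)=\frac1{1-F_j(x)}\in[1,\infty],\qquad \boldsymbol V(\boldsymbol x)=\big(V_1(x^{(1)}),\dots,V_d(x^{(d)})\big).$$

We assume that $\boldsymbol V(\boldsymbol X)$ is regularly varying with *exponent measure* $\mu$ [14], that is,

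$$r\,\mathbb P\{\boldsymbol V(\boldsymbol X)/r\in A\}\xrightarrow[r\to\infty]{}\mu(A)\tag{1}$$

for Borel sets $A$ bounded away from the origin with $\mu(\partial A)=0$. Then $\mu(rA)=\mu(A)/r$ and $\mu\{v_j>r\}=1/r$. Condition (1) concerns only the copula. The margins need not belong to any domain of attraction.

The angular measure is $\Phi(\Omega)=\mu\{\|\boldsymbol v\|>1,\ \boldsymbol v/\|\boldsymbol v\|\in\Omega\}$. An angular MV-set has least volume among the sets of prescribed $\Phi$-mass. In [16], directions outside it are regarded as abnormal, and observations are ranked by an angular score divided by $\|\boldsymbol v\|^2$.

### 2.2 Contaminated Samples

The *normal* observations $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent with law $P$. To these are added $m$ *anomalies*, which are arbitrary points and may depend on the normal ones. We observe the pooled sample $\boldsymbol Z_1,\dots,\boldsymbol Z_N$, $N=n+m$, without labels and without knowing $m$. Let $\mathcal N(B)$ be the number of pooled observations in $B$.

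**The core.** Fix $k\le n$ and put $t=n/k$. Choose a width $w>0$ and offsets $b_1,\dots,b_d\ge w$. The *position* of a value $x$ of feature $j$ is

$$Y_j(x)=\log\big(V_j(x)/t\big)-b_j ,$$

and $\boldsymbol Y(\boldsymbol x)$ is the vector of positions. Let $\nu$ be the image of the restriction of $\mu$ to $(0,\infty)^d$ under $\boldsymbol v\mapsto(\log v_j-b_j)_j$. Homogeneity reads

$$\nu(Q+s)=e^{-s}\nu(Q).\tag{2}$$

Set $W=(0,w]^d$ and $W^+=[-w,2w]^d$. The *core* consists of the points whose position lies in $W^++s$ for some $s\ge0$. Their directions satisfy $|\log(v_j/v_l)-(b_j-b_l)|\le3w$. Hence any set of directions with nonempty interior contains the directions of some core. If anomalies lie outside an angular MV-set, as in [16], a core placed inside this set is free of them.

**Error terms.** For a confidence parameter $\delta\in(0,1)$, put

$$\ell=2d\log(2N+1)+\log(8/\delta).$$

We measure the distance to the limit (1) and the contamination of the core by

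$$\mathrm{bias}(t)=\sup_{s\ge0}\ \sup_{\text{boxes }Q\subset W^+}\big|te^s\,\mathbb P\{\boldsymbol Y(\boldsymbol X)\in Q+s\}-\nu(Q)\big|,$$

$$\eta=\sup_{0\le s\le\log(k/\ell)}\frac{e^s}{k}\,\#\{\text{anomalies with position in }W^++s\}.$$

Since $\mu$ has continuous margins, (1) implies that $\mathrm{bias}(t)\to0$ as $t\to\infty$. If the anomalies avoid the core, then $\eta=0$. Finally, let

$$\varepsilon=m/k+\mathrm{bias}(t)+\eta .$$

## 3 Self-Calibration in Extreme Regions

Our assumptions involve only the restriction of $\mu$ to the directions of the core.

- $\boldsymbol A_1$ On $W^+$, the measure $\nu$ has a continuous, strictly positive density $f$.
- $\boldsymbol A_2$ (Rigidity) There are no $\gamma\ge0$ and $\boldsymbol c\in\mathbb R^d\setminus\{0\}$ such that
$$\sum_{j=1}^d c_j\,\partial_j\big(e^{\gamma y_j}f(\boldsymbol y)\big)=0\tag{3}$$
in the sense of distributions on the interior of $W$.

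For $\gamma>0$, equation (3) says that the density of $\mu$ in the coordinates $u_j=v_j^{-\gamma}$ is locally constant along a fixed direction. Solutions with $\gamma<0$ are permitted, because the corresponding changes of scale fade as one moves into the tail. Section 4 gives examples.

### 3.1 Matching the Core Across Levels

Let $S$ be the largest multiple of $w/2$ not exceeding $\log(k/\ell)$, and put

$$\sigma(s)=\sqrt{\ell e^s/k}.$$

For $y\in[0,w]$, let $\widehat G_j(y)$ be the $\lceil ke^{-b_j-y}\rceil$-th largest pooled value of feature $j$. When $m\ll k$, its position is close to $y$. The task is to extend these thresholds to the levels where ranks can no longer be trusted.

A *calibration* is a tuple $G=(G_1,\dots,G_d)$ of nondecreasing maps $[0,S+w]\to\mathbb R$ such that $G_j=\widehat G_j$ on $[0,w]$. From now on, $Q$ denotes a box $\prod_j(p_j,q_j]\subset W$. For $s\in[0,S]$, define

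$$\widehat\nu^{\,s}_G(Q)=\frac{e^s}{k}\,\mathcal N\Big(\prod_{j=1}^d\big(G_j(p_j+s),\,G_j(q_j+s)\big]\Big).$$

The reference $\widehat\nu^{\,0}=\widehat\nu^{\,0}_G$ is the same for all calibrations. By (2), a correct calibration makes $\widehat\nu^{\,s}_G$ nearly independent of $s$. This leads to the criterion

$$D(G)=\sup_{0\le s\le S}\ \sup_{Q\subset W}\Big(\big|\widehat\nu^{\,s}_G(Q)-\widehat\nu^{\,0}(Q)\big|-6\sigma(s)\Big)_+ .$$

---

**Algorithm 1** Self-calibrated standardization

**Inputs:** Pooled sample, integer $k$, core parameters $(\boldsymbol b,w)$, confidence parameter $\delta$.

**Anchoring:** Compute the thresholds $\widehat G_j$ on $[0,w]$.

**Matching:** Select a calibration $G$ with $D(G)\le\inf D+1/k$.

**Output:** The nondecreasing functions

$$\widehat V_j(x)=\begin{cases}N/\#\{i:Z_i^{(j)}\ge x\}&\text{if }x\le\widehat G_j(0),\\[4pt] \dfrac Nk\exp\big(b_j+\sup\{y\in[0,S]:G_j(y)<x\}\big)&\text{otherwise.}\end{cases}$$

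---

The algorithm uses neither $f$ nor $\varepsilon$. The criterion depends only on how the thresholds interlace with the data, so the standardized sample can be taken to be a function of the pooled ranks.

### 3.2 Main Result

No sample can resolve Pareto levels much beyond $n$ when the margins are arbitrary. We therefore compare the output with the capped standardization $\overline V_j=\min(V_j,n/\ell)$.

**Theorem 1.** *Assume $\boldsymbol A_1$ and $\boldsymbol A_2$. There are constants $c_0,C>0$, depending only on $d,\boldsymbol b,w$ and $f$, for which the following holds with probability at least $1-\delta$ over the normal sample. For every set of anomalies and every $k\le n$ such that $\varepsilon+\sqrt{\ell/k}\le c_0$, every output of Algorithm 1 satisfies*

$$\left|\log\frac{\widehat V_j(x)}{\overline V_j(x)}\right|\le C\left(\varepsilon+\sqrt{\frac{\ell\,\overline V_j(x)}{n}}\right)\qquad\text{for all }j\le d,\ x\in\mathbb R .\tag{4}$$

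In particular, let $m=o(n)$ and $\eta=0$, and choose $k=o(n)$ with $m+\log n=o(k)$. Then $\widehat V_j/V_j\to1$ in probability, uniformly up to any level that is $o(n/\log n)$. With $m=n^{0.9}$, by comparison, the ranks can be wrong at every level beyond $n^{0.1}$.

**Remark 1** (NO ACCUMULATION OF ERRORS). *Each level can be calibrated from the preceding one by counting points in the core. Such a step may multiply the error by a constant, and of the order of $\log k$ steps are needed. Under $\boldsymbol A_2$, matching all the boxes of the window contracts the error instead. This is why $\varepsilon$ appears in (4) without any factor depending on $x$. The constants come from a compactness argument and are not explicit.*

**Remark 2** (ON THE TERM $m/k$). *Suppose that the anomalies have a first feature distributed as $X^{(1)}$ given $V_1(X^{(1)})>t$, and moderate values of the other features. They avoid the core, and they multiply the first marginal tail above level $t$ by a constant close to $1+m/k$. The mixture is proportional to $P$ on the core and could itself be the normal distribution. The term $m/k$ reflects this ambiguity.*

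### 3.3 Computing a Calibration

The search can be carried out in polynomial time for fixed $d$, at the price of supplying a bound $\tau\ge\varepsilon$. Call *knots* the multiples of $w/2$ in $[0,S+w]$. Let $Q_{j,z}$ be the box whose $j$-th side is $(0,z]$ and whose other sides are $(0,w/2]$.

A calibration is *interpolating* if the following holds for all consecutive knots $s\ge w$ and $s'=s+w/2$, and all $z\in(0,w/2)$. The value $G_j(s+z)$ is the smallest $x\in[G_j(s),G_j(s')]$ such that

$$\frac{e^s}{k}\,\mathcal N\Big((G_j(s),x]\times\prod_{l\ne j}(G_l(s),G_l(s')]\Big)\ \ge\ \widehat\nu^{\,0}(Q_{j,z}),\tag{5}$$

and it is $G_j(s')$ if there is no such $x$. An interpolating calibration is determined by its values at the knots. Put

$$D_\tau(G)=\sup_{0\le s\le S}\ \sup_{Q\subset W}\frac{|\widehat\nu^{\,s}_G(Q)-\widehat\nu^{\,0}(Q)|}{\tau+\sigma(s)} .$$

**Proposition 1.** *For fixed $w$, a minimizer of $D_\tau$ among interpolating calibrations can be computed with $N^{O(d)}$ real arithmetic operations. If $\tau\ge\varepsilon$, Theorem 1 holds for this calibration with $\tau$ in place of $\varepsilon$, in both the hypothesis and the conclusion.*

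### 3.4 Application to Anomaly Detection

Let $\mathcal H$ be a class of scores $h:[0,\infty)^d\to[0,\infty)$ that are homogeneous of degree one, $\Lambda$-Lipschitz, and satisfy $h(\boldsymbol v)\ge\|\boldsymbol v\|/\Lambda$. Set $h=\infty$ at vectors with an infinite coordinate. We assume that the sets $\{h>r\}$, for $h\in\mathcal H$ and $r>0$, form a pointwise measurable VC class. The score of [16] has the form $h^{-2}$, once its angular factor is replaced by a Lipschitz function bounded away from zero.

The alarms of an oracle who knows the margins, and those of the self-calibrated detector, are

$$\mathcal A(r)=\{i:h(\boldsymbol V(\boldsymbol Z_i))>r\},\qquad\widehat{\mathcal A}(r)=\{i:h(\widehat{\boldsymbol V}(\boldsymbol Z_i))>r\}.$$

We estimate the number of false alarms by

$$\widehat{\mathrm{FA}}(r)=\frac{N}{kr}\,\big|\widehat{\mathcal A}(N/k)\big| .$$

Let $\mathrm{bias}_h(t)=\sup_{r\ge t/2}\big|r\,\mathbb P\{h(\boldsymbol V(\boldsymbol X))>r\}-\mu\{h>1\}\big|$. For each $h$, it tends to zero by (1).

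**Corollary 1.** *Assume $\boldsymbol A_1$ and $\boldsymbol A_2$. There is a constant $C$, depending only on $d,\boldsymbol b,w,f,\Lambda$ and the VC dimension, for which the following holds with probability at least $1-2\delta$. For every set of anomalies, $k\le n$, $h\in\mathcal H$ and $r\ge N/k$ such that*

$$\Delta:=C\big(\varepsilon+\mathrm{bias}_h(t)+\sqrt{\ell r/n}\big)\le1/2,$$

1. *$\mathcal A(re^{\Delta})\subset\widehat{\mathcal A}(r)\subset\mathcal A(re^{-\Delta})$;*
2. *the number of normal observations in $\widehat{\mathcal A}(r)$ lies between $e^{-\Delta}\,\widehat{\mathrm{FA}}(r)$ and $e^{\Delta}\,\widehat{\mathrm{FA}}(r)$.*

Both the score and the threshold may thus be selected from the data. As in the Benjamini–Hochberg procedure [2], one can choose any $r$ in the stated range with $\widehat{\mathrm{FA}}(r)\le q\,|\widehat{\mathcal A}(r)|$. The proportion of false alarms is then at most $qe^\Delta$.

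## 4 The Logistic Obstruction

### 4.1 A Dichotomy for Analytic Densities

The logistic exponent measure with parameter $\beta\in(0,1)$ is given by $\mu([0,\boldsymbol v]^c)=\big(\sum_jv_j^{-1/\beta}\big)^\beta$. In the coordinates $u_j=v_j^{-1/\beta}$, its density is a function of $u_1+\dots+u_d$, so it is not rigid. The next result shows that such a symmetry defeats every method.

**Theorem 2.** *Suppose that $\mu$ is concentrated on $(0,\infty)^d$ and has a positive real-analytic density there. Then $\boldsymbol A_1$ holds for every core, and $\boldsymbol A_2$ holds either for every core or for none. Moreover:*

1. *$\boldsymbol A_2$ fails if and only if, for some $\beta>0$, the density of $\mu$ in the coordinates $u_j=v_j^{-1/\beta}$ is constant along a vector having both a positive and a negative entry.*
2. *If $d=2$, then $\boldsymbol A_2$ fails if and only if $\mu$ is logistic.*
3. *If $\boldsymbol A_2$ fails, there is a distribution $P$ with continuous margins and exponent measure $\mu$ that has the following property. For every $n$ and $p\in(0,1)$, there are a translate $P'$ of $P$ and a random data set with two disjoint subsets $I$ and $I'$, of the same $\mathrm{Binomial}(n,p)$ size, such that:*
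   - *removing $I$ leaves an i.i.d. sample of size $n$ from $P$;*
   - *removing $I'$ leaves an i.i.d. sample of size $n$ from $P'$;*
   - *each point of $I$ (respectively $I'$) has a coordinate at or above the upper endpoint of the corresponding margin of $P$ (respectively $P'$).*

The two explanations in part 3 have the same copula. In both, the anomalies avoid every core, their proportion can be arbitrarily small, and an oracle who knows the margins identifies them without error. Yet the data are identical. For any nonempty set of alarms, the proportions of false alarms under the two explanations add up to at least one, because $I\cap I'=\emptyset$. This applies even to procedures that know $\mu$ and use the raw values.

### 4.2 Examples

**Logistic model.** The toy example of [16] has distribution function $\exp\{-(\sum_j(x^{(j)})^{-1/\beta})^\beta\}$. For $\beta<1$, the vector with coordinates $(X^{(j)})^{-1/\beta}$ has a density that depends only on their sum. The construction proving part 3 applies to it unchanged, with the whole orthant as support. Up to an increasing change of margins, this distribution can therefore serve as $P$.

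**Hüsler–Reiss model.** Here $\log f$ is a quadratic polynomial with $\partial_j^2\log f<0$ for every $j$; see [9]. By Theorem 2, only $\gamma>0$ needs checking. Equation (3) becomes $\sum_jc_je^{\gamma y_j}(\gamma+\partial_j\log f)=0$. Letting $y_j\to\infty$ with the other coordinates fixed gives $c_j=0$. Theorem 1 thus applies to every nondegenerate Hüsler–Reiss measure, in every dimension and for every core.

## 5 Conclusion

When a given cone of directions is rigid and free of anomalies, the dependence among normal extremes determines their marginal scales. This allows detection in extreme regions from a sample with $o(n)$ unlabelled anomalies and arbitrary continuous margins. For positive analytic densities rigidity is also necessary, and in dimension two it excludes only the logistic family. The present study is theoretical, and it takes the core and $k$ as inputs. Selecting them from the data, finding a fast implementation, and quantifying the constants near the logistic model remain open.

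## Supplementary Material

Unless otherwise stated, constants depend only on $d,\boldsymbol b,w$ and $f$. The value of $C$ may change from line to line.

### A Stability of the Core

This section is deterministic and assumes $\boldsymbol A_1$ and $\boldsymbol A_2$.

A *field* on an interval $I$ is a tuple $a=(a_1,\dots,a_d)$ of functions on $I$, with $\|a\|_I=\max_j\sup_I|a_j|$. We write $a^s$ for the restriction of $a(\cdot+s)$ to $[0,w]$. For $Q=\prod_j(p_j,q_j]\subset W$ and a field $a$ on $[0,w]$, put

$$Q[a]=\prod_j\big(p_j+a_j(p_j),\ q_j+a_j(q_j)\big],$$

$$J_Q(a)=\sum_j\Big(a_j(q_j)f_j^Q(q_j)-a_j(p_j)f_j^Q(p_j)\Big).$$

Here $f_j^Q(z)$ is the integral of $f$ over $\{y_j=z\}\times\prod_{l\ne j}(p_l,q_l]$. Thus $J_Q(a)$ is the flux of the vector field $(a_j(y_j)f(\boldsymbol y))_j$ through the boundary of $Q$. We record three facts.

*Linearization.* The integral of $f$ over a box in $W^+$ is a $C^1$ function of the $2d$ endpoints, with uniformly continuous gradient. Hence, uniformly over $Q$ and over fields such that $\mathrm{id}+a$ is nondecreasing,

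$$\nu(Q[a])=\nu(Q)+J_Q(a)+o(\|a\|_{[0,w]})\qquad\text{as }\|a\|_{[0,w]}\to0.\tag{6}$$

*Finite dimension.* Take $Q$ with $j$-th side $(0,z]$ and all other sides $(0,w]$. In $J_Q(a)$, the coefficient of $a_j(z)$ is continuous in $z$ and bounded away from zero. The remaining terms are linear in the $2d$ numbers $a_l(0),a_l(w)$, with coefficients continuous in $z$. Solving for $a_j(z)$ gives a fixed space $\mathcal E$ of continuous fields on $[0,w]$, of dimension at most $2d$, such that every bounded field satisfies

$$\inf_{\tilde a\in\mathcal E}\|a-\tilde a\|_{[0,w]}\le C\sup_Q|J_Q(a)|.\tag{7}$$

*Divergence form.* For smooth $a$, all the $J_Q(a)$ vanish if and only if $\mathcal L_af:=\sum_j\partial_j(a_jf)$ vanishes as a distribution on the interior of $W$. This is the divergence theorem, applied to mollifications of the continuous vector field $(a_jf)_j$.

For $L\in[0,\infty]$, let $\mathcal K_L$ be the space of locally bounded fields on $[0,L+w]$ (on $[0,\infty)$ if $L=\infty$) such that $J_Q(a^s)=0$ for all $Q$ and all finite $s\in[0,L]$.

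**Lemma 1.** *There is a finite $L>0$ such that $\|a\|_{[L,L+w]}\le\frac14\|a\|_{[0,w]}$ for all $a\in\mathcal K_L$.*

*Proof.* By (7), if $a\in\mathcal K_L$ then every $a^s$ belongs to $\mathcal E$. In particular $a$ is continuous.

If $a^s$ vanishes on $[0,w/2]$, then $J_{Q_{j,z}}(a^s)=0$ forces $a_j^s(z)=0$ for all $z\le w$. Advancing by steps of at most $w/2$, we see that $a\in\mathcal K_L$ is determined by $a^0$.

The spaces $\{a^0:a\in\mathcal K_L\}\subset\mathcal E$ decrease with $L$, so they coincide for all finite $L\ge L_0$, for some $L_0$. By the uniqueness just shown, every element of $\mathcal K_L$ with $L\ge L_0$ extends to an element of $\mathcal K_\infty$.

The space $\mathcal K_\infty$ is finite-dimensional and normed by $\|\cdot\|_{[0,w]}$. The shifts $a\mapsto a(\cdot+s)$ form a continuous semigroup on it, hence have the form $e^{sB}$. It suffices to show that every eigenvalue $\gamma$ of $B$ has negative real part.

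An eigenvector in the complexification satisfies $a(y+s)=e^{\gamma s}a(y)$. So $a_j(y)=c_je^{\gamma y}$ with $\boldsymbol c\ne0$. If $\gamma$ is real, then $\boldsymbol c$ can be taken real, and $\boldsymbol A_2$ gives $\gamma<0$.

Suppose that $\gamma$ is not real. For smooth fields, put $[a,\tilde a]_j=a_j\tilde a_j'-\tilde a_ja_j'$. On distributions,

$$\mathcal L_{[a,\tilde a]}=\mathcal L_a\mathcal L_{\tilde a}-\mathcal L_{\tilde a}\mathcal L_a ,$$

and the bracket commutes with shifts. The smooth elements of the complexified $\mathcal K_\infty$ are therefore closed under brackets.

Set $a^{(0)}=\bar a$ and $a^{(i+1)}=[a,a^{(i)}]$, and fix $j$ with $c_j\ne0$. Then $a_j^{(i)}(y)=\alpha_ie^{(\bar\gamma+i\gamma)y}$ for integers $i\ge0$, where

$$\alpha_0=\bar c_j,\qquad\alpha_{i+1}=c_j\big(\bar\gamma+(i-1)\gamma\big)\alpha_i .$$

The factor $\bar\gamma+(i-1)\gamma$ can vanish only if $\bar\gamma=\pm\gamma$. If $\operatorname{Re}\gamma\ne0$, we thus obtain infinitely many linearly independent fields, which is impossible. If $\operatorname{Re}\gamma=0$, then $a^{(1)}$ is a nonzero multiple of the constant field $(|c_j|^2)_j$. This field solves (3) with exponent zero, contradicting $\boldsymbol A_2$. ∎

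**Proposition 2.** *There are constants $c_1,C_2>0$ with the following property. Let $e$ be a field on $[0,S+w]$, with values in $(-\infty,\infty]$, such that $\mathrm{id}+e$ is nondecreasing. Let $\rho$ be nondecreasing on $[0,S]$ with $\|e\|_{[0,w]}\le\rho(0)$. Suppose that, for all $s\in[0,S]$ and $Q\subset W$,*

$$\nu(Q[e^s]\cap W^+)\le\nu(Q)+\rho(s),\tag{8}$$

$$\nu(Q[e^s])\ge\nu(Q)-\rho(s)\quad\text{if all endpoints of }Q[e^s]\text{ lie in }[-w,2w].\tag{9}$$

*Then $E(s):=\|e\|_{[s,s+w]}\le C_2\,\rho(s)$ for every $s\in[0,S]$ with $\rho(s)\le c_1$.*

*Proof.* **Step 1: propagation.** Let $s\le s'\le\min(s+w/2,S)$, and suppose that $\kappa=\max(E(s),\rho(s'))$ is small enough. We claim that $E(s')\le C\kappa$.

We already know that $\|e^{s'}\|_{[0,w/2]}\le\kappa$. Fix $j$ and $y\in(w/2,w]$. The function $H_j(z)=\nu(Q_{j,z})$ has derivative at least $(w/2)^{d-1}\min f>0$ on $[0,2w]$. Put

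$$z=\min\big(y+e_j^{s'}(y),\,2w\big),$$

which is at least $w/2-\kappa>0$ by monotonicity. The endpoints of $Q_{j,y}[e^{s'}]\cap W^+$ are within $\kappa$ of those of $Q_{j,z}$. Its measure is therefore within $C\kappa$ of $H_j(z)$.

By (8), $H_j(z)\le H_j(y)+C\kappa$, so $z\le y+C\kappa<2w$. Hence $z=y+e_j^{s'}(y)$, and (9) applies. It gives $z\ge y-C\kappa$, which proves the claim.

Let $L$ be as in Lemma 1. Iterating the claim gives constants $c_L,C_L$ such that, for $s\le s'\le\min(s+L,S)$,

$$E(s')\le C_L\max(E(s),\rho(s'))\quad\text{whenever }\max(E(s),\rho(s'))\le c_L.\tag{10}$$

**Step 2: contraction.** We claim that there are $c_3,C_3>0$ such that, for $s+L\le S$,

$$E(s+L)\le\tfrac12E(s)+C_3\,\rho(s+L)\quad\text{whenever }\max(E(s),\rho(s+L))\le c_3.\tag{11}$$

Suppose not. After shifting $s$ to zero, we obtain a sequence of fields $e_{(i)}$ on $[0,L+w]$ that satisfy (8) and (9) on $[0,L]$ with constant tolerances $\rho_i$, and such that

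$$\kappa_i:=\max(E_i(0),\rho_i)\to0,\qquad E_i(L)>\tfrac12E_i(0)+i\rho_i .$$

By (10), $\|e_{(i)}\|_{[0,L+w]}\le C_L\kappa_i$. Hence $\kappa_i>0$ and $\rho_i/\kappa_i\le C_L/i$, so that $\kappa_i=E_i(0)$ for large $i$. The fields $a_{(i)}=e_{(i)}/\kappa_i$ are then uniformly bounded, with

$$\|a_{(i)}\|_{[0,w]}=1,\qquad\|a_{(i)}\|_{[L,L+w]}>\tfrac12 .$$

For large $i$, all the displaced boxes have their endpoints in $[-w,2w]$. So (6), (8) and (9) give

$$\sup_{s\le L}\ \sup_Q|J_Q(a_{(i)}^s)|\le\rho_i/\kappa_i+o(1)\to0 .$$

Cover $[0,L+w]$ by finitely many windows $[s,s+w]$ with $s\le L$. On each of them, (7) places $a_{(i)}$ within $o(1)$ of a bounded sequence in the finite-dimensional space $\mathcal E$. A subsequence therefore converges uniformly on $[0,L+w]$. Its limit $a$ belongs to $\mathcal K_L$, with $\|a\|_{[0,w]}=1$ and $\|a\|_{[L,L+w]}\ge\frac12$. This contradicts Lemma 1.

**Step 3: induction.** Let $C_4=\max(1,2C_3)$, and let $s$ satisfy $C_4\rho(s)\le\min(c_3,c_L)$. By (11) and the monotonicity of $\rho$, induction gives $E(iL)\le C_4\rho(iL)$ for all integers $i\ge0$ with $iL\le s$. Applying (10) from the last such level gives $E(s)\le C_LC_4\,\rho(s)$. ∎

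### B Proof of Theorem 1

We use the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1]. Let $P_n$ be the empirical measure of the normal sample, and consider a class of sets with shatter coefficient $\mathcal S$. Put $\ell'=\log\mathcal S(2n)+\log(8/\delta)$. With probability at least $1-\delta$, every set $B$ in the class satisfies

$$P(B)-P_n(B)\le2\sqrt{P(B)\ell'/n},\qquad P_n(B)-P(B)\le2\sqrt{P_n(B)\ell'/n}.$$

For boxes, $\mathcal S(2n)\le(2n+1)^{2d}$, so $\ell'\le\ell$. Solving the second inequality for $P_n(B)$, we obtain

$$|nP_n(B)-nP(B)|\le2\sqrt{\ell\,nP(B)}+4\ell\qquad\text{for all boxes }B\subset\mathbb R^d.\tag{12}$$

The rest of the proof is deterministic on this event. Note that $\sigma(s)\le1$ on $[0,S]$.

**Lemma 2.** *Let $s\in[0,S]$, let $B=\prod_j(x_j,x_j']$ with $x_j\le x_j'$, and let $R=\prod_j(Y_j(x_j)-s,\ Y_j(x_j')-s]$. Then*

$$\frac{e^s}k\,\mathcal N(B)\ge\nu(R\cap W^+)-\mathrm{bias}(t)-6\sigma(s).$$

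*If all endpoints of $R$ lie in $[-w,2w]$, then also*

$$\frac{e^s}k\,\mathcal N(B)\le\nu(R)+\mathrm{bias}(t)+\eta+6\sigma(s).$$

*Proof.* A box $B'$ whose points have positions in $W^++s$ satisfies $nP(B')\le ke^{w-b_1-s}\le ke^{-s}$. For such a box, the right side of (12), multiplied by $e^s/k$, is at most $2\sigma(s)+4\sigma(s)^2\le6\sigma(s)$.

For the first bound, let $B'$ be the set of points with position in the interior of $(R\cap W^+)+s$. Since the $Y_j$ are monotone, $B'$ is a box contained in $B$. By the definition of the bias, $(e^s/k)\,nP(B')\ge\nu(R\cap W^+)-\mathrm{bias}(t)$. Anomalies can only increase the count.

For the second bound, take $B'=B$. By continuity of the margins, $P(B)=\mathbb P\{\boldsymbol Y(\boldsymbol X)\in R+s\}$. Every anomaly in $B$ has its position in $W^++s$, so there are at most $\eta ke^{-s}$ of them. ∎

**Step 1: the anchors.** For $x\in\mathbb R$, put $M=n/V_j(x)=ke^{-b_j-Y_j(x)}$. By (12), both $\#\{i:Z_i^{(j)}\ge x\}$ and $\#\{i:Z_i^{(j)}>x\}$ differ from $M$ by at most

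$$m+2\sqrt{\ell M}+4\ell .\tag{13}$$

For $x=\widehat G_j(y)$, the number $\lceil ke^{-b_j-y}\rceil$ lies between these two counts, and it is at least a constant multiple of $k$. If $c_0$ is small, it follows that

$$|Y_j(\widehat G_j(y))-y|\le C\big(m/k+\sigma(0)\big),\qquad 0\le y\le w.\tag{14}$$

If $x\le\widehat G_j(0)$, then (14) gives $M\ge ke^{-b_j}/2\ge\ell$, so $\overline V_j(x)=V_j(x)$. Dividing (13) by $M$ and using $\log(N/n)\le m/k$ proves (4) for such $x$.

**Step 2: a good calibration exists.** For $y>w$, let $G_j^*(y)$ be the maximum of $\widehat G_j(w)$ and $\min\{x:Y_j(x)=y\}$. On $[0,w]$, let $G^*_j=\widehat G_j$. This calibration satisfies the bound (14) on all of $[0,S+w]$. By Lemma 2 and the boundedness of $f$,

$$|\widehat\nu^{\,s}_{G^*}(Q)-\nu(Q)|\le C(\varepsilon+\sigma(0))+6\sigma(s).$$

Taking $s=0$ gives

$$|\widehat\nu^{\,0}(Q)-\nu(Q)|\le C(\varepsilon+\sigma(0)),\tag{15}$$

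and consequently $D(G^*)\le C(\varepsilon+\sigma(0))$. The calibration $G$ selected by Algorithm 1 therefore satisfies, with $\tau=\varepsilon$,

$$|\widehat\nu^{\,s}_G(Q)-\widehat\nu^{\,0}(Q)|\le C(\tau+\sigma(s))\qquad\text{for all }s\in[0,S],\ Q\subset W.\tag{16}$$

The remaining steps use only (16), for some $\tau\ge\varepsilon$ with $\tau+\sigma(0)\le c_0$.

**Step 3: every calibration satisfying (16) is accurate.** Put $e_j(y)=Y_j(G_j(y))-y$. By (14), (15), (16) and Lemma 2, the hypotheses of Proposition 2 hold with $\rho(s)=C_1(\tau+\sigma(s))$, for some $C_1\ge1$.

Decrease $c_1$ so that $C_2c_1\le1$ and $2\log(1/c_1)\ge\max_jb_j+w+1$. Then take $c_0\le c_1/(2C_1)$, and define $s_*>0$ by $\rho(s_*)=c_1$. Since $c_1/(2C_1)\le\sigma(s_*)\le c_1$, we have

$$S-C\le s_*\le S-\max_jb_j-1 .\tag{17}$$

Proposition 2 gives $\|e\|_{[s,s+w]}\le C_2\rho(s)\le1$ for all $s\le s_*$.

**Step 4: inversion.** Let $x>\widehat G_j(0)$, and let $\hat y=\sup\{y\in[0,S]:G_j(y)<x\}$. By monotonicity,

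$$Y_j(x)\ge y+e_j(y)\ \text{ if }y<\hat y\text{ or }y=0,\qquad Y_j(x)\le y+e_j(y)\ \text{ if }\hat y<y\le S.$$

Suppose first that $\hat y<s_*$. Letting $y\to\hat y$ gives $|Y_j(x)-\hat y|\le C_2\rho(\hat y)\le1$. By (17), $V_j(x)\le n/\ell$. Moreover $\sigma(\hat y)\le C\sqrt{\ell V_j(x)/n}$. Since

$$\log\big(\widehat V_j(x)/V_j(x)\big)=\hat y-Y_j(x)+\log(N/n),$$

the bound (4) follows, with $\tau$ in place of $\varepsilon$.

Suppose now that $\hat y\ge s_*$. Then $Y_j(x)\ge s_*-1$. By (17), both $\widehat V_j(x)$ and $\overline V_j(x)$ are within a constant factor of $n/\ell$. The left side of (4) is thus bounded, while $\sqrt{\ell\overline V_j(x)/n}$ is bounded away from zero. So (4) holds for $C$ large enough. ∎

### C Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Consider the interpolating calibration $G$ that agrees with $G^*$ at the knots. Fix consecutive knots $s\ge w$ and $s'$, and extend $H_j$ to negative arguments as a signed integral.

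Apply Lemma 2 at level $s-w/2$, together with (2). For $x\in[G_j(s),G_j(s')]$, the left side of (5) is within $C(\varepsilon+\sigma(s))$ of $H_j(Y_j(x)-s)$. By (15), the right side is within $C(\varepsilon+\sigma(s))$ of $H_j(z)$. Since $H_j'$ is bounded below, there is a constant $C'$ such that:

- (5) holds when $Y_j(x)\ge s+z+C'(\varepsilon+\sigma(s))$;
- (5) fails when $Y_j(x)\le s+z-C'(\varepsilon+\sigma(s))$.

As $Y_j$ is continuous and the knots satisfy (14), we obtain

$$|Y_j(G_j(s+z))-(s+z)|\le C(\varepsilon+\sigma(s)).$$

This error is also at most $w$, because each threshold lies between those of its neighbouring knots. Both parts of Lemma 2 thus apply at every level, and with (15) they give $D_\tau(G)\le C$. A minimizer of $D_\tau$ therefore satisfies (16), and Steps 1, 3 and 4 of Section B apply to it.

We turn to the computation. The counts depend on the value at a knot only through the number of observations not exceeding it, which leaves $N+1$ choices per knot and feature. The supremum in $D_\tau$, restricted to $s$ between two consecutive knots, involves at most four consecutive knots per feature.

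Given these knots, the counts are step functions of $s$ and of the endpoints of $Q$. They are constant on the $N^{O(d)}$ faces of an arrangement of $O(dN)$ hyperplanes. On each face, the ratio has the form $|\alpha e^s-\alpha'|/(\tau+\sigma(s))$ with $\alpha,\alpha'\ge0$. This is the absolute value of a monotone function of $s$, so its supremum is found at an end of the range of $s$.

Minimizing the maximum of these local costs is a bottleneck path problem, with $O(\log N)$ stages and at most $(N+1)^{4d}$ transitions per stage. Dynamic programming solves it. ∎

*Proof of Corollary 1.* Here constants may also depend on $\Lambda$ and the VC dimension. Put $\zeta=\varepsilon+\mathrm{bias}_h(t)+\sqrt{\ell r/n}$. By taking the constant in $\Delta$ large, we may assume that $\zeta$ is as small as needed. Since $r\ge n/k$, Theorem 1 applies, and $4\Lambda r\le n/\ell$.

Consider a sample point, with true and estimated standardizations $\boldsymbol v$ and $\widehat{\boldsymbol v}$. If $\|\boldsymbol v\|\le4\Lambda r$, then (4) gives $\|\widehat{\boldsymbol v}-\boldsymbol v\|\le C\zeta\|\boldsymbol v\|$, so

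$$|h(\widehat{\boldsymbol v})-h(\boldsymbol v)|\le C\Lambda^2\zeta\,h(\boldsymbol v).$$

If instead $v_j>4\Lambda r$ for some $j$, then $h(\boldsymbol v)>4r$. Applying (4) at a value $x$ with $V_j(x)=4\Lambda r$, and using the monotonicity of $\widehat V_j$, gives $\hat v_j\ge2\Lambda r$. Hence $h(\widehat{\boldsymbol v})\ge2r$. Together the two cases yield

$$\mathcal A(re^{C\zeta})\subset\widehat{\mathcal A}(r)\subset\mathcal A(re^{-C\zeta}),\tag{18}$$

which proves part 1. The same inclusions hold with $r_0=N/k$ in place of $r$.

Now apply the relative deviation inequalities to the sets $\{h>r'\}$, at the cost of a further probability $\delta$. By Sauer's lemma, $\ell'\le C\ell$. Write $\mu_h=\mu\{h>1\}$, which is at least $1/\Lambda$. For all $r'\in[t/2,2r]$, the number of normal points in $\mathcal A(r')$ is

$$\frac{n\mu_h}{r'}\,(1+O(\zeta)).$$

By (18), the same formula holds for $\widehat{\mathcal A}(r')$ when $r'\in\{r_0,r\}$. The set $\widehat{\mathcal A}(r_0)$ contains at most $m\le\zeta k$ anomalies, whereas $n\mu_h/r_0\ge k/(2\Lambda)$. Hence $\widehat{\mathrm{FA}}(r)=(n\mu_h/r)(1+O(\zeta))$, which proves part 2. ∎

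### D Proof of Theorem 2

The density $f$ is now positive and analytic on $\mathbb R^d$, so $\boldsymbol A_1$ holds.

**Part 1.** Suppose that (3) holds on the interior of $W$. By analyticity it holds on $\mathbb R^d$.

If $\gamma=0$, then $f$ is constant along $\boldsymbol c$, and we may assume $c_1\ge0$. The translates of a small ball by positive integer multiples of $\boldsymbol c$ then give infinite mass to a half-space $\{y_1>\mathrm{const}\}$. This contradicts $\mu\{v_1>r\}=1/r$. So $\gamma>0$.

Put $\beta=1/\gamma$ and $u_j=v_j^{-\gamma}=e^{-\gamma(y_j+b_j)}$, and let $\lambda$ be the density of $\mu$ in these coordinates. Then $f=\gamma^d\lambda\prod_lu_l$, and

$$\sum_jc_j\,\partial_{y_j}(e^{\gamma y_j}f)=-\gamma^{d+1}\Big(\prod_lu_l\Big)\sum_jc_je^{-\gamma b_j}\,\partial_{u_j}\lambda .$$

Absorb the factors $e^{-\gamma b_j}$ into $\boldsymbol c$. Equation (3) is then equivalent to the constancy of $\lambda$ along $\boldsymbol c$ on the orthant. The existence of such a pair $(\gamma,\boldsymbol c)$ does not depend on the core.

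It remains to check the signs. We have $\mu\{u_j<z\}=z^\beta$, and $\lambda$ is homogeneous of degree $\beta-d$. Suppose that no two entries of $\boldsymbol c$ have opposite signs, say $\boldsymbol c\ge0$. If some $c_j=0$, translating a ball along $\boldsymbol c$ gives infinite mass to a set $\{u_j<z\}$. If all $c_j>0$, let $r\to\infty$ in

$$\lambda(\boldsymbol u)=\lambda(\boldsymbol u+r\boldsymbol c)=r^{\beta-d}\lambda(\boldsymbol c+\boldsymbol u/r).$$

This forces $\beta=d$ and $\lambda$ constant, so $\{u_1<1\}$ has infinite mass. Both cases are impossible.

Since $\boldsymbol c$ has entries of both signs, we can fix $\boldsymbol\omega\in(0,\infty)^d$ with $\langle\boldsymbol\omega,\boldsymbol c\rangle=0$.

**Part 2.** If $d=2$, then $\lambda$ is a function of $\langle\boldsymbol\omega,\boldsymbol u\rangle$. By homogeneity, $\lambda(\boldsymbol u)=A\langle\boldsymbol\omega,\boldsymbol u\rangle^{\beta-2}$ for some $A>0$. Both marginal densities must equal $\beta z^{\beta-1}$. This requires $\beta<1$ and

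$$A\,\omega_1^{\beta-1}/\omega_2=A\,\omega_2^{\beta-1}/\omega_1=\beta(1-\beta).$$

Hence $\omega_1=\omega_2$ and $\lambda(\boldsymbol u)=\beta(1-\beta)(u_1+u_2)^{\beta-2}$, which is the logistic density. Conversely, this density is constant along $(1,-1)$.

**Part 3.** Let $T=\{\boldsymbol u\in(0,\infty)^d:\langle\boldsymbol\omega,\boldsymbol u\rangle<1\}$ and $\lambda_T=\int_T\lambda$. This integral is finite because $T\subset\{u_1<1/\omega_1\}$. Let $\boldsymbol U$ have density $\lambda/\lambda_T$ on $T$, and let $P$ be the law of $\boldsymbol X=-\boldsymbol U$. Its margins are continuous, with upper endpoint zero.

We first verify (1). Put $\widetilde V^{(j)}=(U^{(j)})^{-\beta}$. By homogeneity and monotone convergence,

$$r\,\mathbb P\{\widetilde{\boldsymbol V}/r\in A\}=\frac1{\lambda_T}\,\mu\Big(A\cap\Big\{\sum_j\omega_jv_j^{-\gamma}<r^\gamma\Big\}\Big)\xrightarrow[r\to\infty]{}\frac{\mu(A)}{\lambda_T}.$$

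In particular, $\mathbb P\{\widetilde V^{(j)}>r\}\sim1/(\lambda_Tr)$. So $V_j(X^{(j)})$ is a nondecreasing function of $\widetilde V^{(j)}$ that is equivalent to $\lambda_T\widetilde V^{(j)}$ at infinity. Hence $\boldsymbol V(\boldsymbol X)=\lambda_T\widetilde{\boldsymbol V}+o(\|\widetilde{\boldsymbol V}\|)$ as $\|\widetilde{\boldsymbol V}\|\to\infty$, and (1) holds with limit $\mu$.

For $\xi>0$, let $T'=T+\xi\boldsymbol c$, and let $P'$ be the law of $-(\boldsymbol U+\xi\boldsymbol c)$. Since $\lambda$ is constant along $\boldsymbol c$, the densities of $\boldsymbol U$ and $\boldsymbol U+\xi\boldsymbol c$ coincide on $T\cap T'$. Consequently

$$\mathbb P\{\boldsymbol U\in T\setminus T'\}=\mathbb P\{\boldsymbol U+\xi\boldsymbol c\in T'\setminus T\}.$$

This probability is continuous in $\xi$. It tends to zero as $\xi\to0$ and equals one for large $\xi$. Choose $\xi$ so that it equals $p$.

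Draw $n$ independent copies of $\boldsymbol U$, and let $I'$ consist of those in $T\setminus T'$. For each of them, add an independent point drawn from the law of $\boldsymbol U+\xi\boldsymbol c$ conditioned on $T'\setminus T$. Let $I$ consist of the added points. The data set is formed by the negatives of all these points, in random order.

Removing $I$ leaves an i.i.d. sample from $P$. Removing $I'$ amounts to replacing each point of $T\setminus T'$ by its added point. Since the two densities agree on $T\cap T'$, this leaves an i.i.d. sample from $P'$.

Finally, $\langle\boldsymbol\omega,\boldsymbol u\rangle<1$ on $T\cup T'$, because $\langle\boldsymbol\omega,\boldsymbol c\rangle=0$. A point of $T'\setminus T$ therefore has $u_j\le0$ for some $j$, and a point of $T\setminus T'$ has $u_j\le\xi c_j$ for some $j$. After the change of sign, these coordinates are at or above the upper endpoints of the corresponding margins of $P$ and $P'$, respectively. ∎
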